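# Minimax Rates for Learning Linear Dynamics from Trajectories with Hidden Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ trajectories of length $T$ from a linear system $x_{t+1}=Ax_t+\alpha+w_t$ in $\mathbb R^d$. Each trajectory has its own unobserved offset $\alpha$, which confounds the regression of one state on the previous state. We determine the minimax error for estimating $A$, up to constants, whenever $n\gtrsim d+\log T$ and $T\ge2$. It is $\sqrt{d/(nT)}+T^{-1}(d/n)^{1/4}$ for the parameter and $T^{-1/2}(d/n)^{1/4}$ for prediction. Without offsets both rates are $\sqrt{d/(nT)}$. The upper bounds hold for every $A$, including unit roots and explosive roots, for arbitrary offsets and initial states, and for an unknown noise covariance. The estimators are in closed form. They use a matrix square root to construct instruments whose strength is bounded below by an absolute constant.

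## 1 Introduction

Sequential data often consist of many short trajectories, one for each patient, user or machine. If all of them follow the same linear dynamics and there are at least order $d$ of them, least squares performs as well as it would on $nT$ independent samples, and stability plays no role (Tu et al., 2024). In practice, units also differ in persistent ways that are not recorded.

**Example 1 (Unrecorded baselines).** The state is a vector of clinical measurements. Each patient has a baseline $\alpha_i$ that enters every transition and is correlated with the state at admission. Pooled regression mistakes the persistence of the baseline for persistence of the dynamics.

**Example 2 (Confounded logged control).** Suppose that $x_{t+1}=Ax_t+Ba_t+\alpha_i+w_t$ and that the logged actions are $a_t=Fx_t+\beta_i+e_t$, with independent Gaussian noises $w_t,e_t$. The operator knows $\alpha_i$ and chooses $\beta_i$ accordingly. The learner sees neither. The pair $(x_t,a_t)$ is then a linear system with a hidden offset, and the first block row of its transition matrix is $[A\ B]$.

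In econometrics this model is the panel vector autoregression with fixed effects. Removing the mean of each trajectory leaves a bias of order $1/T$, however large $n$ is (Nickell, 1981). Using lagged states as instruments removes the bias, but those instruments become irrelevant near a unit root. This leaves the following question.

> *How many trajectories, and of what length, are needed to learn a linear system when each trajectory carries an arbitrary hidden offset?*

We settle the question for $n\gtrsim d+\log T$ in three steps. First, we exhibit instruments that explain a constant fraction of the regressors in every direction, for every system. Second, we estimate these instruments by a matrix square root, which gives a closed-form procedure with no tuning parameters. Third, we prove lower bounds that match in $n$, $T$, $d$ and the confidence level.

| Minimax error | No offsets | Hidden offsets |
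|---|---|---|
| Parameter | $\sqrt{d/(nT)}$ | $\sqrt{d/(nT)}+T^{-1}(d/n)^{1/4}$ |
| Prediction | $T^{-1/2}(d/n)^{1/2}$ | $T^{-1/2}(d/n)^{1/4}$ |

For the parameter, the offsets cost only a constant factor exactly when $T\gtrsim\sqrt{n/d}$. For prediction, they halve the exponent of $n$ at every trajectory length.

### 1.1 Related Work

**Finite-sample system identification.** Simchowitz et al. (2018) and Sarkar and Rakhlin (2019) analyze least squares on one trajectory. Tu et al. (2024) and Zhou and Tu (2026) give sharp bounds for many trajectories. In these works the disturbance has mean zero given the past, which excludes hidden offsets.

**Instruments for dynamic panels.** Lagged states were used as instruments by Anderson and Hsiao (1981), Holtz-Eakin et al. (1988) and Arellano and Bond (1991). Blundell and Bond (1998) and Han and Phillips (2010) obtain stronger moments by imposing stationarity conditions on the initial state. Ahn and Schmidt (1995) use residuals as further instruments, and Hahn et al. (2007) combine such instruments with long differences. We use both of these ideas. What we add is a uniformly accurate way to obtain the residuals, and a proof that pooling over all lags makes the instruments uniformly strong.

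**Likelihood and bias correction.** Hahn and Kuersteiner (2002) correct the bias when $n$ and $T$ grow proportionally. Binder et al. (2005) study quasi-likelihood for vector panels with fixed $T$ and $d$. The likelihood can have several modes. In the scalar case, Bun et al. (2017) show that the nonnegativity of a variance helps to choose among them. Our square root is a matrix form of that observation.

**Slow rates at a unit root.** The exponent $1/4$ is known in scalar asymptotics. Kruiniger (2013) obtains the rate $n^{-1/4}$ for quasi-likelihood estimators at a unit root with $T$ fixed. Moon et al. (2007) show that unit root tests with individual trends have power at distance $n^{-1/4}T^{-1}$, and our lower bound rests on the same degeneracy. These are the closest results we know. They do not bound the estimation error uniformly over systems and trajectory lengths, and they do not track the dimension. To our knowledge, the minimax rates above are new even for $d=1$.

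### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm. The letters $a,b,b',v$ denote row vectors. Constants $c,C>0$ may change between lines and depend only on the constant $K$ of Assumption 1.

A *feature* is an array $f=(f_{ik})$ of random vectors, indexed by the trajectory $i\le n$ and by $k$ in a set of size $q$. We usually suppress $i$. A vector without an index $k$ is repeated along $k$ when needed. Put
$$\langle f,g\rangle_n=\frac1{nq}\sum_{i,k}f_{ik}g_{ik}^\top,\qquad \langle f,g\rangle_*=\mathbb E\langle f,g\rangle_n .$$
For scalar features the corresponding norms are $\|\cdot\|_n$ and $\|\cdot\|_*$. Coefficients computed from the data are held fixed inside starred quantities: $\langle Mf,M'g\rangle_*$ means $M\langle f,g\rangle_*M'^\top$.

## 2 Problem Setup

### 2.1 Data Collection

We observe $x_{i,0},\dots,x_{i,T}\in\mathbb R^d$ for $i=1,\dots,n$, where $T\ge2$ and
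$$x_{i,t+1}=Ax_{i,t}+\alpha_i+w_{i,t}. \tag{1}$$

**Assumption 1.** The initial states $x_{i,0}$ and offsets $\alpha_i$ are arbitrary deterministic vectors. The noise is $w_{i,t}=\Sigma^{1/2}L_i\xi_{i,t}$, where $\Sigma\succ0$, $\frac1n\sum_iL_iL_i^\top=I$ and $\|L_i\|\le K$. The coordinates of all the $\xi_{i,t}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

The learner does not know $A$, $\Sigma$, the $L_i$ or the $\alpha_i$. Random initial states and offsets are covered by conditioning, provided they are independent of the noise. The basic case is $w_{i,t}\sim N(0,\Sigma)$.

### 2.2 Performance Metrics

Let $h=\lfloor T/2\rfloor$ and $\Gamma_t=\sum_{j=0}^{t-1}A^j\Sigma(A^j)^\top$. For an estimate $M$ of $A$, define
$$\mathcal L_{\rm par}(M)=\|\Sigma^{-1/2}(M-A)\Sigma^{1/2}\|,\qquad \mathcal L_{\rm pred}(M)=\|\Sigma^{-1/2}(M-A)\Gamma_h^{1/2}\|.$$
Both losses are invariant under changes of coordinates. The first equals $\|M-A\|$ for isotropic noise. The second is the one-step prediction error, in the worst output direction, on the noise-driven part of the state halfway through a trajectory.

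**Remark 1 (On constant noise covariance).** The covariance may differ between trajectories, but it cannot be allowed to vary freely over time. Take $d=1$, $x_0=0$, $A\in(0,1)$, $\alpha\sim N(0,1-A)$ and $w_t\sim N(0,A^{t+1})$. The increments $x_{t+1}-x_t$ are then independent $N(0,A^t)$. A random walk with no offset and these noise variances has exactly the same law.

## 3 Square-Root Instrumental Variables

### 3.1 The Instruments

Let $y_t=x_t-x_0$ and $\mu=\alpha+(A-I)x_0$. Then $y_0=0$ and $y_{t+1}=Ay_t+\mu+w_t$. Fix a lag $\ell\in\{1,\dots,h\}$. The features below depend on $\ell$, which we omit from the notation.

#### 3.1.1 A Square-Root Identity

Define
$$m=\sum_{j<\ell}A^j\mu,\qquad \omega_1=\sum_{j<\ell}A^{\ell-1-j}w_j,\qquad \omega_2=\sum_{j<\ell}A^{\ell-1-j}w_{\ell+j}.$$
The first two $\ell$-step residuals are
$$e_1:=y_\ell=m+\omega_1,\qquad e_2:=y_{2\ell}-A^\ell y_\ell=m+\omega_2 .$$
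With $V_\ell=\langle m,m\rangle_*$ and $S_\ell=V_\ell+\Gamma_\ell$, they satisfy
$$\langle e_1,e_1\rangle_*=\langle e_2,e_2\rangle_*=S_\ell,\qquad \langle e_2,e_1\rangle_*=V_\ell\succeq0. \tag{2}$$

For a diagonalizable matrix $M$ with real spectrum, let $\psi(M)$ be obtained by applying $\lambda\mapsto\sqrt{\max(\lambda,0)}$ to its eigenvalues.

**Proposition 1 (Identification).** Let $\Pi=\langle y_{2\ell},y_\ell\rangle_*S_\ell^{-1}$ and $R=\langle y_{2\ell}-\Pi y_\ell,\,y_{2\ell}-\Pi y_\ell\rangle_*$. Then
$$A^\ell=\Pi-\psi(I-RS_\ell^{-1}).$$

#### 3.1.2 Uniform Instrument Strength

Consider the following features, indexed by $k=0,\dots,\ell-1$:
$$u_k=y_{k+\ell}-y_k,\qquad u_k^+=y_{k+\ell+1}-y_{k+1},\qquad \nu_k=w_{k+\ell}-w_k,\qquad y_\bullet=(y_k)_k .$$
They satisfy $u^+=Au+\nu$. The offset has cancelled, but the regressor is correlated with the noise:
$$\langle\nu,u\rangle_*=-\Sigma(A^{\ell-1})^\top. \tag{3}$$

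Define
$$\zeta(M)=\tfrac12(y_{2\ell}+y_\ell-My_\ell),\qquad \zeta=\zeta(A^\ell)=\tfrac12(e_1+e_2).$$
Let $P_\ell^*$ be the $\langle\cdot,\cdot\rangle_*$-orthogonal projection onto the scalar features $b\zeta+b'y_\bullet$. Let $G=\sum_{\ell=1}^h\ell\,\langle u,u\rangle_*$.

**Proposition 2 (Validity and strength).** For every lag, $\langle\nu,y_\bullet\rangle_*=\langle\nu,\zeta\rangle_*=0$. There is an absolute constant $c_0>0$ such that, for every system (1) and every $v$,
$$\sum_{\ell=1}^h\ell\,\|P_\ell^*(vu)\|_*^2\ge c_0\,vGv^\top,\qquad G\succeq c_0h^2\,\Gamma_h .$$

A single lag would not suffice. If $A=-1$, $\mu=0$ and $\ell$ is even, then $P_\ell^*u=0$.

### 3.2 Algorithm

**Algorithm 1 (Square-root IV).**

**Phase 1 (Instruments).** For $\ell=1,\dots,h$, compute
$$\hat S=\langle y_\ell,y_\ell\rangle_n,\qquad \hat\Pi=\langle y_{2\ell},y_\ell\rangle_n\hat S^{-1},\qquad \hat R=\langle y_{2\ell}-\hat\Pi y_\ell,\,y_{2\ell}-\hat\Pi y_\ell\rangle_n,$$
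$$\tilde M=\hat\Pi-\psi(I-\hat R\hat S^{-1}),\qquad \hat M=\langle y_{2\ell}-y_\ell,\zeta(\tilde M)\rangle_n\,\langle y_\ell,\zeta(\tilde M)\rangle_n^{-1},\qquad \hat\zeta=\zeta(\hat M).$$

**Phase 2 (Two-stage least squares).** Let $P_\ell u$ be the fitted values in the least-squares regression of $u$ on $(\hat\zeta,y_\bullet)$ over the $n\ell$ pairs $(i,k)$. Set
$$\hat H=\sum_{\ell=1}^h\ell\,\langle P_\ell u,P_\ell u\rangle_n,\qquad \hat A=\Big(\sum_{\ell=1}^h\ell\,\langle u^+,P_\ell u\rangle_n\Big)\hat H^{-1}.$$

**Phase 3 (Corrected first differences).** Let $r_t=y_{t+1}-y_t$ and $r_t^+=y_{t+2}-y_{t+1}$ for $0\le t\le T-2$. Set
$$\hat\Sigma=\frac1{h(h+1)}\sum_{\ell=1}^h\ell\,\langle u^+-\hat Au,\,u^+-\hat Au\rangle_n,\qquad \check A=\big(\langle r^+,r\rangle_n+\hat\Sigma\big)\langle r,r\rangle_n^{-1}.$$

**Output** $\hat A$ for prediction and $\check A$ for parameter estimation. If a displayed inverse does not exist, output zero.

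The algorithm uses $O(nT^2d^2)$ arithmetic operations and $O(T)$ eigendecompositions of $d\times d$ matrices. All three phases use the whole sample.

## 4 Theory

Throughout, $D=d+\log(1/\delta)$.

### 4.1 Upper Bounds

Let $\rho\in[0,1]$ be the largest number such that $V_\ell\succeq\rho S_\ell$ for all $\ell\le h$. The value $\rho=0$ is allowed. Define
$$\varepsilon=\min\big\{(D/n)^{1/4},\ \rho^{-1}(D/n)^{1/2}\big\}.$$

**Theorem 3.** Let Assumption 1 hold, let $\delta\in(0,1)$, and suppose $n\ge C(d+\log(T/\delta))$. For every $A\in\mathbb R^{d\times d}$, with probability at least $1-\delta$,

(i) the prediction error satisfies
$$\mathcal L_{\rm pred}(\hat A)\le \frac{C\varepsilon}{\sqrt T};$$

(ii) the parameter error satisfies
$$\mathcal L_{\rm par}(\check A)+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le C\Big(\sqrt{\frac D{nT}}+\frac\varepsilon T\Big).$$

Appendix A outlines the proof, and Appendix B.3 gives it in full.

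**Remark 2 (Uniformity).** The constant $C$ does not depend on the norm, spectrum or Jordan structure of $A$. It also does not depend on the conditioning of $\Sigma$ or on the size of the offsets and initial states.

**Remark 3 (Large offsets).** If $\rho$ is bounded below, both bounds become $C\sqrt{D/(nT)}$, and the algorithm does not need to know this. For instance, $\rho\ge1/2$ when $\Sigma=I$, $A\succeq0$ and $\frac1n\sum_i\mu_i\mu_i^\top\succeq I$.

**Remark 4 (Known covariance).** If $\Sigma$ is known, Phase 3 can be run with $\hat\Sigma=\Sigma$. By (13) below, its parameter error is then at most $C\sqrt{D/(nT)}$. The second term in (ii) arises only when the offsets and the covariance are both unknown.

### 4.2 Lower Bounds

Let $\mathcal P$ be the class of models (1) with $x_{i,0}=0$, arbitrary offsets, symmetric $A$ with $0\preceq A\preceq I$, and i.i.d. $N(0,\Sigma)$ noise with $\frac12I\preceq\Sigma\preceq I$.

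**Theorem 4.** Let $d\ge1$, $T\ge2$, $\delta\le1/8$ and $n\ge D$. There is an absolute constant $c>0$ such that every estimator $M$ satisfies
$$\sup_{\mathcal P}\ \mathbb P\Big(\mathcal L_{\rm pred}(M)\ge \frac c{\sqrt T}\Big(\frac Dn\Big)^{1/4}\Big)>\delta,$$
$$\sup_{\mathcal P}\ \mathbb P\Big(\mathcal L_{\rm par}(M)\ge c\sqrt{\frac D{nT}}+\frac cT\Big(\frac Dn\Big)^{1/4}\Big)>\delta .$$

The proof is in Appendix B.4. Together, Theorems 3 and 4 give both minimax rates up to constants. Beyond the threshold $n\gtrsim d+\log(T/\delta)$, the number of trajectories that is necessary and sufficient for parameter error $\gamma$ is of order
$$D\Big(\frac1{T\gamma^2}+\frac1{T^4\gamma^4}\Big).$$

## 5 Conclusion and Discussions

Hidden offsets change the minimax rate for learning a linear system from many trajectories, and a closed-form procedure attains the new rate on every system. The hardest instances have small offsets and lie within $1/T$ of a unit root.

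We do not treat $n\lesssim d$, where the rates change even without offsets (Tu et al., 2024). We do not know whether the term $\log T$ in the sample size condition is needed. Our optimality is in the minimax sense: on a fixed stable system with $\rho=0$, classical estimators can converge faster than our bound.

## Appendix A. Proof Sketch

Algorithm 1 is equivariant under invertible linear changes of coordinates. The losses and $\rho$ are invariant. **We therefore take $\Sigma=I$ in all proofs except that of Theorem 4.**

The proof of Theorem 3 has three parts. The first is concentration. Let $w_i\in\mathbb R^{dT}$ stack the noise of trajectory $i$. Call a feature *affine* if $f_{ik}=\bar f_{ik}+F_kw_i$ with $\bar f_{ik}$ and $F_k$ deterministic. Call it a *noise difference* if it has the form $(w_{k+j}-w_k)_{k<q}$ for some $j\ge1$.

**Lemma 5 (Concentration).** Let $f$ be an affine feature of dimension at most $5d$, and let $\nu$ be a noise difference with the same index set. Let $\eta$ be the smallest number such that, for all $a,b$ of the appropriate dimensions,
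$$|\langle af,bf\rangle_n-\langle af,bf\rangle_*|\le\eta\,\|af\|_*\|bf\|_*, \tag{4}$$
$$|\langle a\nu,bf\rangle_n-\langle a\nu,bf\rangle_*|\le\frac{\eta}{\sqrt q}\,\|a\|\,\|bf\|_* . \tag{5}$$
For every $t>0$, with probability at least $1-e^{-t}$,
$$\eta\le C\Big(\sqrt{\frac{d+t}n}+\frac{d+t}n\Big).$$

For $1\le\ell\le h$, let $\eta_\ell$ be this number for $f=(y_\bullet,u,\nu,y_\ell,y_{2\ell})$ and the lag-$\ell$ noise difference $\nu$. Let $\eta_0$ be this number for $f=r$ and the noise difference $\tau=(w_{t+1}-w_t)_{t\le T-2}$. Put
$$\varepsilon_\ell=\min\{\sqrt{\eta_\ell},\ \eta_\ell/\rho\},$$
so that $\eta_\ell\le\varepsilon_\ell$ whenever $\eta_\ell\le1$. Since (4) and (5) hold for all coefficients at once, they also apply to coefficients computed from the data.

The second part controls Phase 1. The square root turns a relative error $\eta_\ell$ into $\varepsilon_\ell$. The step from $\tilde M$ to $\hat M$ then makes the error small relative to the noise alone, however large the offsets are.

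**Lemma 6 (Estimated instruments).** If $\eta_\ell$ is below a sufficiently small absolute constant, Phase 1 is well defined at lag $\ell$, and for all $b$,
$$\|b(\hat\zeta-\zeta)\|_*\le C\varepsilon_\ell\,\|b\Gamma_\ell^{1/2}\|.$$

The third part is Proposition 2. If the instruments at lag $\ell$ are weak in direction $v$, then the sequence $vA^j$ is nearly $\ell$-periodic and has a small sum over one period. The next lemma shows that this cannot happen for all lags together.

**Lemma 7 (A discrete Poincaré inequality).** For any vectors $a_0,a_1,\dots$, let
$$s_\ell=\sum_{j<\ell}a_j,\qquad E_\ell=\sum_{j<\ell}(\ell-1-j)\|a_{j+\ell}-a_j\|^2 .$$
Then, with an absolute constant $C$,
$$h^2\sum_{j<h}\|a_j\|^2\le C\sum_{\ell=1}^h\big(E_\ell+\|s_\ell\|^2\big).$$

## Appendix B. Proofs

Under Assumption 1, $\frac1n\sum_i\mathbb E\,w_iw_i^\top=I$ and the offsets are deterministic. Starred moments can therefore be computed as for white noise that is uncorrelated with $\mu$.

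### B.1 Proof of Proposition 1

We have $y_{2\ell}=A^\ell e_1+e_2$. By (2), $\Pi=A^\ell+V_\ell S_\ell^{-1}$ and $R=S_\ell-V_\ell S_\ell^{-1}V_\ell$. Hence $I-RS_\ell^{-1}=(V_\ell S_\ell^{-1})^2$. The matrix $V_\ell S_\ell^{-1}$ is similar to $S_\ell^{-1/2}V_\ell S_\ell^{-1/2}\succeq0$, so $\psi$ recovers it from its square. ∎

### B.2 Proof of Proposition 2

The state $y_k$ involves only $w_0,\dots,w_{k-1}$, so it is orthogonal to $\nu_k$. Let $\bar\omega=(\omega_1+\omega_2)/2$, so that $\zeta=m+\bar\omega$. The vectors $w_k$ and $w_{k+\ell}$ enter $\bar\omega$ with the same coefficient. Thus each $\nu_k$ is orthogonal to $\bar\omega$ and to $\zeta$. This proves validity.

Fix $v$. Put $a_j=vA^j$, and define $s_\ell,E_\ell$ as in Lemma 7. Write
$$g_\ell=\|vu\|_*,\qquad \pi_\ell=\|P_\ell^*(vu)\|_*\le g_\ell,\qquad \bar a=s_\ell/\ell .$$

**Step 1: decompose the regressor.** Let $\phi_k=(A^\ell-I)y_k+m$. Running the dynamics for $\ell$ steps from time $k$ gives
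$$u_k=\phi_k+\sum_{j<\ell}A^{\ell-1-j}w_{k+j},$$
and the two terms are orthogonal. The noise part of $v\phi_k$ is $\sum_{j<k}(a_{j+\ell}-a_j)w_{k-1-j}$. Therefore
$$g_\ell^2=\|v\phi\|_*^2+v\Gamma_\ell v^\top,\qquad \langle vu,v\phi\rangle_*=\|v\phi\|_*^2\ge E_\ell/\ell. \tag{6}$$

**Step 2: project on $\zeta$.** Since $u_0=y_\ell$ and $u_{k+1}=Au_k+\nu_k$,
$$u_k=A^ky_\ell+\sum_{j<k}A^{k-1-j}\nu_j .$$
Also $\langle y_\ell,\zeta\rangle_*=\langle\zeta,\zeta\rangle_*=V_\ell+\Gamma_\ell/2$ and $\langle y_\ell,\bar\omega\rangle_*=\Gamma_\ell/2$. It follows that the projection of $vu$ on the span of $\zeta$ is $\bar a\zeta$, and that
$$\pi_\ell^2\ge\tfrac12\,\bar a\Gamma_\ell\bar a^\top,\qquad |\langle vu,v\bar\omega\rangle_*|=\tfrac12|\bar a\Gamma_\ell v^\top|\le\pi_\ell g_\ell. \tag{7}$$
The last step uses Cauchy–Schwarz and (6).

**Step 3: test against a second instrument.** The feature
$$z=v(A^\ell-I)y_\bullet+v\zeta=v\phi+v\bar\omega$$
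lies in the range of $P_\ell^*$, and $\|z\|_*\le2g_\ell$ by (6). Hence $\langle vu,z\rangle_*\le2\pi_\ell g_\ell$. Combining this with (6) and (7),
$$E_\ell/\ell\le\|v\phi\|_*^2\le3\pi_\ell g_\ell. \tag{8}$$

For $0\le k<\ell$ we have $s_\ell=s_\ell A^k-\sum_{j<k}(a_{j+\ell}-a_j)$. Take squared norms, apply Cauchy–Schwarz to the sum, and average over $k$. With (7) and (8), this gives
$$\|s_\ell\|^2\le\frac2\ell\,s_\ell\Gamma_\ell s_\ell^\top+2E_\ell\le4\ell\pi_\ell^2+6\ell\pi_\ell g_\ell\le10\,\ell\pi_\ell g_\ell .$$

**Step 4: pool the lags.** Lemma 7 now yields
$$h^2\,v\Gamma_hv^\top\le C\sum_\ell\ell\pi_\ell g_\ell. \tag{9}$$
Since $\pi_\ell\le g_\ell$ and $vGv^\top=\sum_\ell\ell g_\ell^2$, this proves the bound on $G$. By (6), (8) and (9),
$$\sum_\ell\ell g_\ell^2\le3\sum_\ell\ell\pi_\ell g_\ell+h^2\,v\Gamma_hv^\top\le C\Big(\sum_\ell\ell\pi_\ell^2\Big)^{1/2}\Big(\sum_\ell\ell g_\ell^2\Big)^{1/2}.$$
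This proves the strength bound. ∎

### B.3 Proof of Theorem 3

**Step 1: the good event.** Let $c_1$ be a small absolute constant and let $\bar\eta^2=\frac1h\sum_{\ell=1}^h\eta_\ell^2$. We claim that, with probability at least $1-\delta$,
$$\max_{0\le\ell\le h}\eta_\ell\le c_1,\qquad \eta_0\le C\sqrt{D/n},\qquad \bar\eta\le C\sqrt{D/n}. \tag{10}$$
The first two bounds each fail with probability at most $\delta/3$, by Lemma 5, a union bound and the condition on $n$.

For the third, take $p=\max\{2,\log(3/\delta)\}$. Integrating the tail in Lemma 5 gives $\|\eta_\ell\|_{L^p}\le C\sqrt{D/n}$. By Minkowski's inequality in $L^{p/2}$, the same bound holds for $\bar\eta$. Markov's inequality finishes the claim.

We work on the event (10) from now on. On it,
$$\sum_{\ell=1}^h\varepsilon_\ell^2\le h\min\{\bar\eta,\ \bar\eta^2/\rho^2\}\le Ch\varepsilon^2 .$$

**Step 2: the estimated instruments are nearly valid.** Fix $\ell$. For any $b,b'$, let $z=b\zeta+b'y_\bullet$ and $\hat z=b\hat\zeta+b'y_\bullet$. Each equals $\frac12b\omega_2$ plus a linear combination of $\mu,w_0,\dots,w_{\ell-1}$. So each has starred norm at least $\frac12\|b\Gamma_\ell^{1/2}\|$. By Lemma 6,
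$$\|\hat z-z\|_*\le C\varepsilon_\ell\min\{\|z\|_*,\|\hat z\|_*\}. \tag{11}$$

The feature $\hat z-z$ does not depend on $k$. The average of $\nu_k$ over $k$ has second moment $(2/\ell)I$. Since $\langle\nu,z\rangle_*=0$,
$$\|\langle\nu,\hat z\rangle_*\|\le\sqrt{2/\ell}\;\|\hat z-z\|_* .$$
Using (11), (5) and then (4), we obtain
$$\|\langle\nu,\hat z\rangle_n\|\le C\varepsilon_\ell\,\ell^{-1/2}\|\hat z\|_n. \tag{12}$$

**Step 3: the estimated instruments are strong.** Fix $v$ and use the notation of Appendix B.2. Let $z=P_\ell^*(vu)$, and let $\hat z$ have the same coefficients. For small $c_1$, (11) and (4) give $\|\hat z\|_*\le2\pi_\ell$ and $\|\hat z\|_n\le2\pi_\ell$. They also give
$$\pi_\ell^2=\langle vu,z\rangle_*\le\langle vu,\hat z\rangle_n+C\varepsilon_\ell g_\ell\pi_\ell\le2\pi_\ell\|vP_\ell u\|_n+C\varepsilon_\ell g_\ell\pi_\ell .$$
Hence $\pi_\ell\le2\|vP_\ell u\|_n+C\sqrt{c_1}\,g_\ell$, and so
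$$\sum_\ell\ell\pi_\ell^2\le8\,v\hat Hv^\top+Cc_1\,vGv^\top .$$
By Proposition 2, $\hat H\succeq cG\succ0$ once $c_1$ is small enough.

**Step 4: prediction error.** Let $\Delta=\hat A-A$. Since $u^+=Au+\nu$, we have $\Delta\hat H=\sum_\ell\ell\langle\nu,P_\ell u\rangle_n$. Apply (12) to $\hat z=vP_\ell u$ and use Cauchy–Schwarz:
$$\|\Delta\hat Hv^\top\|\le C\sum_\ell\varepsilon_\ell\sqrt\ell\,\|vP_\ell u\|_n\le C\sqrt h\,\varepsilon\,\|v\hat H^{1/2}\|.$$
This holds for all $v$, so $\|\Delta\hat H^{1/2}\|\le C\sqrt h\,\varepsilon$. By Step 3,
$$\|\Delta G^{1/2}\|\le C\sqrt h\,\varepsilon .$$
Part (i) follows from $G\succeq c_0h^2\Gamma_h$ and $h\ge T/3$.

**Step 5: the noise covariance.** The residual is $u^+-\hat Au=\nu-\Delta u$, and $\sum_\ell2\ell=h(h+1)$. Thus
$$h(h+1)(\hat\Sigma-I)=\sum_\ell\ell\Big[\big(\langle\nu,\nu\rangle_n-2I\big)-\langle\nu,\Delta u\rangle_n-\langle\Delta u,\nu\rangle_n+\langle\Delta u,\Delta u\rangle_n\Big].$$
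By (5), the first term contributes at most $\sum_\ell\sqrt{2\ell}\,\eta_\ell\le\sqrt2\,h^{3/2}\bar\eta$ in norm. By (4), the last contributes at most $2\|\Delta G^{1/2}\|^2\le Ch\varepsilon^2$.

For the cross terms, (3), (5) and Proposition 2 give, for every $v$,
$$\Big\|\sum_\ell\ell\langle\nu,vu\rangle_n\Big\|\le\sum_\ell\ell\|vA^{\ell-1}\|+\sum_\ell\eta_\ell\sqrt\ell\,g_\ell\le h^{3/2}\|v\Gamma_h^{1/2}\|+\sqrt h\,\bar\eta\,\|vG^{1/2}\|\le C\sqrt h\,\|vG^{1/2}\|.$$
Taking $v=a\Delta$ with $\|a\|=1$ bounds each cross term by $Ch\varepsilon$. Since $\varepsilon\le1$,
$$\|\hat\Sigma-I\|\le C\big(\sqrt{D/(nT)}+\varepsilon/T\big).$$

**Step 6: parameter error.** We have $r^+=Ar+\tau$. The increment $r_t$ is $w_t$ plus a function of the offset and earlier noise. Hence $\langle\tau,r\rangle_*=-I$ and $\Lambda:=\langle r,r\rangle_*\succeq I$. It follows that
$$\check A-A=\big(\langle\tau,r\rangle_n-\langle\tau,r\rangle_*+\hat\Sigma-I\big)\langle r,r\rangle_n^{-1}.$$
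By (4), $\langle r,r\rangle_n\succeq\Lambda/2$. By (5), $\|(\langle\tau,r\rangle_n-\langle\tau,r\rangle_*)\Lambda^{-1/2}\|\le\eta_0/\sqrt{T-1}$. Therefore
$$\|\check A-A\|\le\frac{2\eta_0}{\sqrt{T-1}}+2\|\hat\Sigma-I\|. \tag{13}$$
Together with (10) and Step 5, this proves (ii). ∎

### B.4 Proof of Theorem 4

Choose a maximal set of unit vectors $\theta_1,\dots,\theta_J$ with $|\theta_j^\top\theta_{j'}|\le\sqrt3/2$ for $j\ne j'$. The caps $\{\theta:|\theta^\top\theta_j|>\sqrt3/2\}$ cover the sphere, so $J\ge\frac12e^{3d/8}$ by Lemma 9. For $j\ne j'$, we have $\|\theta_j\theta_j^\top-\theta_{j'}\theta_{j'}^\top\|\ge1/2$.

**Step 1: reduction to testing.** Let $\mathbb P_0,\dots,\mathbb P_J$ be laws of the data whose transition matrices $A_0,\dots,A_J$ are pairwise at distance at least $\gamma/2$. The events $\mathcal B_j=\{\|M-A_j\|<\gamma/4\}$ are disjoint.

Suppose that $\mathbb P_j(\mathcal B_j)\ge1-\delta$ for all $j\ge0$. Then $\frac1J\sum_{j\ge1}\mathbb P_0(\mathcal B_j)\le\delta/J$. The binary relative entropy is jointly convex and satisfies $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. By data processing and $\delta\le1/8$,
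$$\frac1J\sum_{j\ge1}\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\ge(1-\delta)\log\frac J\delta-\log2\ge\frac D4 .$$
So if all these divergences are below $D/4$, then $\mathbb P_j(\|M-A_j\|\ge\gamma/4)>\delta$ for some $j$. If $\mathbb P_j$ is a mixture over the offsets, the same holds for some deterministic choice of offsets.

**Step 2: a contraction hidden by small offsets.** Let $\gamma=\frac1{2T}(D/n)^{1/4}$. Under $\mathbb P_0$, take $A=\Sigma=I$ and zero offsets. Under $\mathbb P_j$, take
$$A=\Sigma=I-\gamma\theta_j\theta_j^\top,\qquad \alpha_i\overset{\rm iid}\sim N(0,\gamma\theta_j\theta_j^\top).$$
The two laws differ only in the component along $\theta_j$, which is independent of the other components.

Put $\lambda=1-\gamma$, and let $r_0,\dots,r_{T-1}$ be the increments of this component in one trajectory. Under $\mathbb P_0$ they are i.i.d. standard Gaussian. Under $\mathbb P_j$ they satisfy $r_t=\lambda r_{t-1}+w_t-w_{t-1}$, with scalar noise of variance $\lambda$ and $\operatorname{Var}r_0=1$. Writing $\kappa_t=1-\operatorname{Var}r_t$, we get
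$$\kappa_0=0,\qquad \kappa_t=\lambda^2\kappa_{t-1}+\gamma^2,\qquad \operatorname{Cov}(r_{t+k},r_t)=-\lambda^k\kappa_t\quad(k\ge1).$$
Thus $0\le\kappa_t\le T\gamma^2$, and the covariance matrix $\Omega$ of the increments satisfies $\|\Omega-I\|_F\le T^2\gamma^2\le1/4$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\tfrac n2\|\Omega-I\|_F^2\le\tfrac n2T^4\gamma^4=D/32 .$$

In all these models $\frac12I\preceq\Sigma\preceq I$ and $\Gamma_h\succeq h(1-\gamma)^TI\succeq\frac h2I$. Therefore
$$\mathcal L_{\rm par}(M)\ge\|M-A\|/\sqrt2,\qquad \mathcal L_{\rm pred}(M)\ge\sqrt{h/2}\,\|M-A\|.$$
Step 1 gives the prediction bound and the second term of the parameter bound.

**Step 3: the parametric term.** Take $\Sigma=I$, zero offsets, $A_0=0$ and $A_j=\gamma\theta_j\theta_j^\top$, now with $\gamma=\frac12\sqrt{D/(nT)}$. By the chain rule,
$$\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{nT\gamma^2}{2(1-\gamma^2)}\le\frac D6 .$$
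Step 1 gives the first term of the parameter bound. The larger of the two terms is at least half their sum. ∎

## Appendix C. Proofs of Lemmas in Appendix A

### C.1 Proof of Lemma 5

Write two scalar affine features as $g_i=\bar g_i+Fw_i$ and $g_i'=\bar g_i'+F'w_i$, both in $\mathbb R^q$. Then
$$q\|g\|_*^2=\frac1n\sum_i\|\bar g_i\|^2+\|F\|_F^2,$$
and
$$nq\big(\langle g,g'\rangle_n-\langle g,g'\rangle_*\big)=\sum_i\big(w_i^\top F^\top F'w_i-\mathbb E\,w_i^\top F^\top F'w_i\big)+\sum_i\big(F'^\top\bar g_i+F^\top\bar g_i'\big)^\top w_i .$$
Set
$$\sigma^2=q\|F\|^2\|g'\|_*^2+\|F'\|^2\cdot\frac1n\sum_i\|\bar g_i\|^2 .$$

In terms of the independent coordinates $\xi$, the first sum is a centered quadratic form. Its matrix is block diagonal, with Frobenius norm at most $K^2\sigma\sqrt n$ and operator norm at most $K^2\sigma$. The second sum is a linear form whose coefficient vector has norm at most $K\sigma\sqrt{2n}$. By Lemma 8, with probability at least $1-4e^{-t}$,
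$$|\langle g,g'\rangle_n-\langle g,g'\rangle_*|\le C\,\frac\sigma q\Big(\sqrt{\frac tn}+\frac tn\Big).$$

In general, $\sigma\le q\|g\|_*\|g'\|_*$. If $g=a\nu$, then $\bar g_i=0$ and $\|F\|\le2\|a\|$, so $\sigma\le2\sqrt q\,\|a\|\,\|g'\|_*$. This proves (4) and (5) for fixed $a,b$.

Directions with $\|af\|_*=0$ vanish almost surely and can be discarded. Each remaining unit sphere has a $\frac14$-net of at most $9^{5d}$ points, and the norm of a bilinear form is at most twice its maximum over such nets. A union bound, with $t+Cd$ in place of $t$, completes the proof. ∎

### C.2 Proof of Lemma 6

We write $S,V,\Gamma$ for $S_\ell,V_\ell,\Gamma_\ell$. By (4), $\frac12S\preceq\hat S\preceq2S$.

**The square root.** Let $W=\hat S^{-1/2}$, $Q=WVW$ and $\hat Q=W\langle e_2,e_1\rangle_nW$. By (2) and (4),
$$\tfrac\rho2I\preceq Q\preceq2I,\qquad \|\hat Q-Q\|\le2\eta_\ell,\qquad \|W\langle e_2,e_2\rangle_nW-I\|\le4\eta_\ell .$$
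Since $y_{2\ell}=A^\ell e_1+e_2$,
$$W(\hat\Pi-A^\ell)W^{-1}=\hat Q,\qquad I-W\hat RW=\hat Q\hat Q^\top+I-W\langle e_2,e_2\rangle_nW .$$
So $I-W\hat RW$ is within $C\eta_\ell$ of $Q^2\succeq0$, and its negative part has norm at most $C\eta_\ell$. The positive semidefinite matrix $X=\psi(I-W\hat RW)$ therefore satisfies $\|X^2-Q^2\|\le C\eta_\ell$.

Let $x$ be a unit eigenvector of $X-Q$ whose eigenvalue $\lambda$ has $|\lambda|=\|X-Q\|$. From $X^2-Q^2=X(X-Q)+(X-Q)Q$ we get
$$x^\top(X^2-Q^2)x=\lambda\,x^\top(X+Q)x .$$
Both $X$ and $Q$ are positive semidefinite, so $x^\top(X+Q)x\ge\max\{|\lambda|,\rho/2\}$. Hence $\|X-Q\|\le C\varepsilon_\ell$. Since $W(\tilde M-A^\ell)W^{-1}=\hat Q-X$,
$$\|S^{-1/2}(\tilde M-A^\ell)S^{1/2}\|\le C\varepsilon_\ell. \tag{14}$$

**The refinement.** Let $\tilde\zeta=\zeta(\tilde M)=\zeta-\frac12(\tilde M-A^\ell)y_\ell$. By (14), $\|b(\tilde\zeta-\zeta)\|_*\le C\varepsilon_\ell\|bS^{1/2}\|$ for all $b$. By (2),
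$$\tfrac12S\preceq\langle y_\ell,\zeta\rangle_*=\langle\zeta,\zeta\rangle_*\preceq S,\qquad \langle e_2-e_1,\zeta\rangle_*=0,\qquad \langle e_2-e_1,e_2-e_1\rangle_*=2\Gamma .$$
Combining these facts with (4) and Cauchy–Schwarz gives, for small $\eta_\ell$,
$$\sigma_{\min}\big(S^{-1/2}\langle y_\ell,\tilde\zeta\rangle_nS^{-1/2}\big)\ge\tfrac14,\qquad \|\Gamma^{-1/2}\langle e_2-e_1,\tilde\zeta\rangle_nS^{-1/2}\|\le C\varepsilon_\ell .$$

Finally, $y_{2\ell}-y_\ell=A^\ell y_\ell+e_2-e_1$, so
$$\hat M-A^\ell=\langle e_2-e_1,\tilde\zeta\rangle_n\langle y_\ell,\tilde\zeta\rangle_n^{-1}.$$
Thus $\|\Gamma^{-1/2}(\hat M-A^\ell)S^{1/2}\|\le C\varepsilon_\ell$. The lemma follows because $\hat\zeta-\zeta=-\frac12(\hat M-A^\ell)y_\ell$. ∎

### C.3 Proof of Lemma 7

If $h<8$, the claim follows from $a_{\ell-1}=s_\ell-s_{\ell-1}$, where $s_0=0$. Otherwise let $q=\lfloor h/8\rfloor\ge h/16$ and $E=\sum_{\ell\le h}E_\ell$.

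For $0\le i<j<h$ with $j>2i$, the term $\|a_j-a_i\|^2$ appears in $E$ with weight $j-2i-1$. This weight is at least $q$ if $i<q$ and $j\ge3q$. It is also at least $q$ if $i<3q$ and $j\ge7q$.

Let $b$ and $b'$ be the averages of $a_j$ over $[0,q)$ and $[7q,8q)$. By Jensen's inequality,
$$\sum_{3q\le j<h}\|a_j-b\|^2\le\frac E{q^2},\qquad \sum_{i<3q}\|a_i-b'\|^2\le\frac E{q^2},\qquad q\|b'-b\|^2\le\frac E{q^2}.$$
The third inequality follows from the first. Together they give
$$U:=\sum_{j<h}\|a_j-b\|^2\le9E/q^2 .$$

For each $\ell\le h$ we have $\ell^2\|b\|^2\le2\|s_\ell\|^2+2\ell U$. Summing over $\ell$ gives $h^3\|b\|^2\le6\sum_\ell\|s_\ell\|^2+6h^2U$. Therefore
$$h^2\sum_{j<h}\|a_j\|^2\le2h^2U+2h^3\|b\|^2\le14h^2U+12\sum_\ell\|s_\ell\|^2 .$$
Since $h^2U\le9\cdot16^2E$, the lemma follows. ∎

## Appendix D. Supporting Lemmas

**Lemma 8 (Hanson–Wright and Hoeffding inequalities; Vershynin, 2018, Theorems 6.2.1 and 2.6.3).** Let $\xi$ have independent centered coordinates with sub-Gaussian norm at most $K$. For a fixed matrix $B$, a fixed vector $\beta$ and $t>0$, each of the following holds with probability at least $1-2e^{-t}$:
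$$|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi|\le C\big(\|B\|_F\sqrt t+\|B\|\,t\big),\qquad |\beta^\top\xi|\le C\|\beta\|\sqrt t .$$

**Lemma 9 (Spherical caps; Ball, 1997, Lemma 2.2).** If $\theta$ is uniform on the unit sphere of $\mathbb R^d$, $e$ is a unit vector and $0\le s<1$, then $\mathbb P(e^\top\theta\ge s)\le e^{-ds^2/2}$.
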